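\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,enumerate}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\bits}{\{0,1\}}
\newcommand{\cG}{\widetilde{G}}
\newcommand{\Retrofit}{\textsc{CCA-Retrofit}}

\title{A Short Proof of the Barrier to Retrofitting\\ Counterfactual Credit Attribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Counterfactual credit attribution (CCA)} asks that a model which does not
credit a document behave nearly as if it had never seen it. \citet{CZ26} proved
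that adding near-optimal CCA credit to a black-box autoregressive model with
outputs of length $\ell+1$ takes $\Omega(2^\ell/(\ell\log\ell))$ queries. Their
proof solves a linear program and then reconstructs a hidden string from
statistical estimates.

We give a short, direct proof that uses neither step. A document that changes
nothing never needs credit. A document that rules out a single output always
needs it. A retrofitting algorithm must therefore look for that one output.
The argument also improves the bound to $(1-2\alpha)2^\ell$, where $\alpha<1/2$
is the error allowed in the probability of giving credit.
\end{abstract}

\section{Introduction}
A language model that answers from a collection of documents ought to say which
ones it relied on. It would be convenient to get this from a wrapper, leaving
the model and its answers untouched. This note gives an elementary explanation
of why such a wrapper can be exponentially expensive.

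\paragraph{Counterfactual Credit Attribution (CCA)}
The standard of attribution is due to \citet{LMNP24}. An algorithm returns, with
its output, a set of credited documents. Conditioned on a document going
uncredited, the result must be distributed almost as it would be with that
document deleted. As in differential privacy (DP), two parameters
$(\eps,\delta)$ measure the discrepancy.

\citet{CZ26} brought CCA to autoregressive models and named the wrapper problem
\emph{retrofitting}. One is given a next-token predictor as an oracle, and must
attach CCA credit to the text it generates, as sparingly as possible. Their main
theorem (Theorem~5.5 there) says that for $\delta=0$ this takes exponentially
many queries, even if one only has to match the optimal probability of giving
credit to within $\alpha<1/2$.

\subsection{Our contributions}
The proof of Cohen and Zhang, the only earlier one we know, hides a string $z$
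in the predictor and has three components. The first computes the optimal
crediting probability at every prompt, by way of a linear program and a
three-case feasibility check. The second recovers $z$ bit by bit from a
retrofitted model, using Hoeffding's inequality and a union bound. The third
shows by Yao's principle that $z$ is hard to recover from the predictor.

\begin{quote}\emph{Can the barrier be seen without solving the linear program
or recovering $z$?}\end{quote}

It can, and the bound improves by a factor of $\ell\log\ell$.

\begin{theorem*}[\ref{thm:main}, informal]
There is a family of models generating $\ell+1$ bits for which, for every
$\eps\ge0$, retrofitting $(\eps,0)$-CCA to within $\alpha$ of the optimum takes
at least $(1-2\alpha)2^\ell$ queries.
\end{theorem*}

We make two changes to their hard family. First, where their document makes one
output less likely, ours makes it impossible. Conditioning cannot revive an
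impossible output, so credit is forced with probability $1$ and there is nothing
to optimize. Second, we add a model that ignores the document. One call to the
wrapper on the empty prompt must then signal \emph{whether} a string is hidden,
so we never need to learn \emph{which} string it is.

The whole proof is in \S\ref{sec:family} and \S\ref{sec:proof}, and it invokes
no outside result. Appendix~\ref{app}, which the proof does not use, records two
by-products. The same method gives $\Omega(2^\ell)$ for the unmodified family of
Cohen and Zhang. It also confirms their conjecture that the barrier survives a
sufficiently small distortion of the generated text.

\subsection{Other related work}
The problem, and the idea of altering a uniform bit generator at one hidden
prompt, belong to \citet{CZ26}. Their family has a parameter $\gamma\in(0,1)$,
and our models $M_z$ are its excluded endpoint $\gamma=1$. Our
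Lemma~\ref{lem:credit} corresponds to the two easy steps in their analysis of
the linear program; we observe that those steps suffice. Their separate results
on composition are not treated here.

The count in \S\ref{sec:proof} is the classical lower bound for randomized
algorithms computing OR, as in the block sensitivity argument of
\citet{Nisan91}. That a rare output can hide a violation of pure DP is also well
known. For example, \citet[Theorem~10]{GM18} use it to show that pure DP cannot
be tested from samples.

\section{Preliminaries}
\paragraph{Notation}
The tokens are $\mathcal X=\{0,1,\bot\}$, where $\bot$ ends a generation. We
write $\lambda$ for the empty string and concatenate by juxtaposition. A dataset
$S$ is a subset of a universe of documents. For distributions $P$ and $Q$, the
relation $P\approx_{\eps,\delta}Q$ means that every event $E$
satisfies\footnote{This is the definition of \citet{LMNP24}. The second
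inequality is misprinted in the preliminaries of \citet{CZ26}, whose proofs use
the form given here.}
\[
P(E)\le e^\eps Q(E)+\delta \qquad\text{and}\qquad Q(E)\le e^\eps P(E)+\delta .
\]

\paragraph{Next-token predictors and rollouts}
A \emph{next-token predictor} $M$ assigns a distribution $M(S,x)$ on
$\mathcal X$ to each dataset $S$ and prompt $x\in\mathcal X^*$. Its
\emph{rollout} $G^M(S,x)$ starts from $x$ and keeps appending a token drawn from
$M(S,\text{current string})$. Once it has appended $\bot$, it returns the
string. An \emph{oracle query to $M$ at $(S,x)$} returns, at the caller's
choice, a fresh sample from $M(S,x)$ or the exact probability that $M(S,x)$
gives to a named token.

\section{Counterfactual Credit Attribution}
A \emph{crediting model} $\cG$ maps $(S,x)$ to a random pair $(y,C)$, consisting
of a text $y$ and a set $C\subseteq S$. It \emph{credits} $s$ when $s\in C$.

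\begin{definition}[CCA \citep{LMNP24,CZ26}]\label{def:cca}
$\cG$ is \emph{$(\eps,\delta)$-CCA} if the following holds whenever $s\in S$ and
$\cG(S,x)$ credits $s$ with probability less than $1$. Let $P$ be the
distribution of $\cG(S,x)$ conditioned on $s\notin C$, and let $Q$ be the
distribution of $\cG(S\setminus\{s\},x)$. Then $P\approx_{\eps,\delta}Q$.
\end{definition}

We abbreviate $(\eps,0)$-CCA to $\eps$-CCA.

\section{Retrofitting Credit on an Autoregressive Model}
We recall the problem in \S\ref{sec:problem} and state the theorem in
\S\ref{sec:statement}. The hard family is built in \S\ref{sec:family}, and
\S\ref{sec:proof} counts the queries.

\subsection{Defining the retrofitting problem}\label{sec:problem}
Both definitions below are from \citet[\S5.1]{CZ26}.

\begin{definition}[Optimal augmentation]
A crediting model $\cG$ is an \emph{augmentation} of $G^M$ if, on every input
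$(S,x)$, its text is distributed as $G^M(S,x)$. Fix a cost function $f$ on
credit sets and a nonempty dataset $S^*$. An $(\eps,\delta)$-CCA augmentation is
\emph{optimal} if, for each prompt $x$, no other $(\eps,\delta)$-CCA
augmentation has smaller expected cost $\mathbb E[f(C)]$ on input $(S^*,x)$.
\end{definition}

\begin{definition}[\Retrofit]
An oracle algorithm $A$ solves \emph{$\alpha$-approximate \Retrofit} for a
family $\mathcal M$ of predictors if, for each $M\in\mathcal M$, the algorithm
$A^M$ is a crediting model and some optimal $(\eps,\delta)$-CCA augmentation
$\cG^*$ of $G^M$ satisfies
\[
\bigl|\Pr[A^M(S,x)\text{ credits }s]-\Pr[\cG^*(S,x)\text{ credits }s]\bigr|
\le\alpha
\qquad\text{for all $S$, $x$ and $s\in S$.}
\]
\end{definition}

The algorithm may be randomized and adaptive, and $A^M$ is not required to be
CCA or an augmentation.

As in the theorem of Cohen and Zhang, from now on the universe is $\{s\}$, so
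$S^*=\{s\}$, and the cost is nonzero: $f(\{s\})>f(\emptyset)=0$. An optimal
augmentation is then one that minimizes the probability of crediting $s$ at each
prompt.

\subsection{Approximate retrofitting requires $\Omega(2^\ell)$ queries}
\label{sec:statement}

\begin{theorem}[Hardness of \Retrofit]\label{thm:main}
Let $\eps\ge0$, $\delta=0$ and $0\le\alpha<1/2$, with universe $\{s\}$ and any
nonzero cost function. For each $\ell\ge1$ there is a family $\mathcal M_\ell$
of predictors, depending only on $\ell$, with two properties.
\begin{enumerate}[(i)]
\item Every algorithm that solves $\alpha$-approximate \Retrofit{} for
$\mathcal M_\ell$ makes, for some $M\in\mathcal M_\ell$, at least
$(1-2\alpha)2^\ell$ queries in expectation on the input $(\{s\},\lambda)$.
\item On the prompt $\lambda$, the rollout of each $M\in\mathcal M_\ell$ always
returns exactly $\ell+1$ bits followed by $\bot$.
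\end{enumerate}
\end{theorem}

A lower bound on the expected number of queries is also one on the worst-case
number. So Theorem~\ref{thm:main} implies Theorem~5.5 of \citet{CZ26}, which has
$\Omega(2^\ell/(\ell\log\ell))$ in (i).

\subsection{Construction of the hard family}\label{sec:family}
Let $U$ be the predictor that ignores the dataset and emits fair bits:
\[
U(S,x)=
\begin{cases}
\text{a uniform bit} & \text{if } x\in\bits^{\le\ell},\\
\bot & \text{otherwise.}
\end{cases}
\]
For $z\in\bits^\ell$, let $M_z$ agree with $U$ except at the single input
$(\{s\},z)$, where it always returns $1$. Put
\[
\mathcal M_\ell=\{U\}\cup\{M_z: z\in\bits^\ell\}.
\]

\begin{lemma}[Never or always]\label{lem:credit}
On the input $(\{s\},\lambda)$,
\begin{enumerate}[(a)]
\item every optimal $\eps$-CCA augmentation of $G^U$ credits $s$ with
probability $0$;
\item every $\eps$-CCA augmentation of $G^{M_z}$ credits $s$ with
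probability $1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The rollout $G^U$ does not depend on the dataset, so always attaching
$C=\emptyset$ gives an $\eps$-CCA augmentation. An optimal one credits no more
often than this.

(b) Let $E$ be the event that the text is $z0\bot$. It has probability $0$ with
the dataset $\{s\}$ and positive probability with the dataset $\emptyset$. If
$s$ were credited with probability less than $1$, the distributions in
Definition~\ref{def:cca} would have $P(E)=0<Q(E)$. This contradicts
$Q(E)\le e^\eps P(E)$.
\end{proof}

\subsection{Proving Theorem~\ref{thm:main}}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each predictor in the family returns a bit on $\bits^{\le\ell}$ and $\bot$
elsewhere. This gives (ii).

For (i), let $A$ solve the problem and run it on $(\{s\},\lambda)$. Write $c(M)$
for the probability that $A^M$ credits $s$. By Lemma~\ref{lem:credit},
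\[
c(U)\le\alpha \qquad\text{and}\qquad c(M_z)\ge1-\alpha\quad\text{for every }z.
\]
Let $p_z$ be the probability that $A^U$ makes a query at $(\{s\},z)$. Run $A^U$
and $A^{M_z}$ with the same coins, both for the algorithm and for the oracle.
The oracles differ only at $(\{s\},z)$, so the two runs are identical unless
$A^U$ makes a query there. Hence
\begin{equation}\label{eq:couple}
|c(M_z)-c(U)|\le p_z .
\end{equation}
Each query is made at only one input. Summing over $z$ therefore gives
\begin{equation}\label{eq:sum}
\mathbb E\bigl[\text{number of queries of }A^U\bigr]
\;\ge\;\sum_{z\in\bits^\ell}p_z
\;\ge\;\sum_{z\in\bits^\ell}\bigl(c(M_z)-c(U)\bigr),
\end{equation}
and each of the $2^\ell$ terms on the right is at least $1-2\alpha$.
\end{proof}

\section{Discussion and Open Questions}

\paragraph{The bound is exact for this family}
The theorem is not vacuous, since each model in $\mathcal M_\ell$ has an optimal
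augmentation. For $U$, never give credit. For $M_z$, credit $s$ exactly when
$S=\{s\}$ and the prompt is a prefix of $z$. At those prompts credit is forced,
by the proof of Lemma~\ref{lem:credit}(b). From any other prompt the rollout
never reaches $z$, so it does not depend on the dataset.

The following algorithm matches the bound. With probability $1-2\alpha$, ask for
the probability of the token $1$ at all $2^\ell$ inputs $(\{s\},z)$. This
identifies the model; sample from its optimal augmentation. Otherwise, return an
arbitrary text and choose $C=S$ or $C=\emptyset$ by a fair coin. The error in
the crediting probability is $\alpha$, and the expected number of queries is
$(1-2\alpha)2^\ell$.

\paragraph{Efficient wrappers credit irrelevant documents}
Drop the optimality requirement, and suppose instead that $A^M$ is an
$\eps$-CCA augmentation of $G^M$ for every $M\in\mathcal M_\ell$, using at most
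$T$ queries. Then $c(M_z)=1$ for all $z$, so \eqref{eq:sum} gives
$c(U)\ge1-T/2^\ell$, while the optimum for $U$ is $0$. With $T=2^{\ell-1}$ this
is the ``$\mathsf{OPT}+1/2$'' form of the theorem in the introduction of
\citet{CZ26}. With $T=o(2^\ell)$, the wrapper almost always credits a document
that has no effect at all.

\paragraph{Larger $\delta$}
The proof rests on one output of probability $2^{-(\ell+1)}$. Accordingly,
Proposition~\ref{prop:relaxed} extends it only to exponentially small $\delta$
and exponentially small distortions of the text. It leaves the following case of
a question of Cohen and Zhang.

\emph{Question:} Can retrofitting be done with polynomially many queries when
$\delta$, or the permitted distortion, is inverse polynomial in $\ell$?

\appendix
\section{Two Extensions}\label{app}
Neither result below is needed for Theorem~\ref{thm:main}. Both use a
quantitative form of Lemma~\ref{lem:credit}(b). Fix an $(\eps,\delta)$-CCA
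model, a prompt and an event $E$. Let $a$ and $b$ be the probabilities of $E$
with the datasets $\{s\}$ and $\emptyset$ respectively. Let $R$ be the
probability that $s$ goes uncredited with the dataset $\{s\}$. If $R>0$ then
$P(E)\le a/R$, so $b\le e^\eps a/R+\delta$. Thus, whether or not $R>0$,
\begin{equation}\label{eq:R}
R\,(b-\delta)\le e^\eps a .
\end{equation}

\subsection{The original family}
For $\gamma\in(0,1)$, let $M_z^\gamma$ agree with $U$ except at $(\{s\},z)$,
where it returns $0$ with probability $e^{-\eps}(1-\gamma)/2$ and $1$ otherwise.
The family of \citet{CZ26} is $\{M_z^\gamma:z\in\bits^\ell\}$. It has no
forbidden output and does not contain $U$.

\begin{proposition}
Let $\delta=0$. If $A$ solves $\alpha$-approximate \Retrofit{} for this family
and always makes at most $T$ queries, then $T\ge(\gamma-2\alpha)2^{\ell-1}$.
\end{proposition}

\begin{proof}
Use the one-bit prompt $0$. If $z$ begins with $1$, the rollout from this prompt
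ignores the dataset. Taking $C=\emptyset$ at this prompt and $C=S$ at all others
is then $\eps$-CCA, so the optimal crediting probability here is $0$. If $z$
begins with $0$, the text $z0\bot$ has $b>0$ and $a=e^{-\eps}(1-\gamma)b$. By
\eqref{eq:R}, the optimal crediting probability is at least $\gamma$.

Make $A$ halt rather than exceed $T$ queries. This changes nothing on the family
and also bounds the queries of $A^U$. Define $c$ and $p_z$ as in
\S\ref{sec:proof}, now for the input $(\{s\},0)$. The proof of
\eqref{eq:couple} applies to $M_z^\gamma$, so for each $u\in\bits^{\ell-1}$,
\[
\gamma-2\alpha\le c(M^\gamma_{0u})-c(M^\gamma_{1u})\le p_{0u}+p_{1u}.
\]
Sum over $u$ and use $\sum_z p_z\le T$.
\end{proof}

\subsection{Approximate augmentation and small $\delta$}
Call a crediting model an \emph{$\eta$-augmentation} of $G^M$ if, on every
input, its text is within total variation distance $\eta$ of that of $G^M$. In
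the remark following their Theorem~5.5, \citet{CZ26} conjecture that a similar
lower bound holds for this relaxation when $\eta$ (their $2d$) vanishes fast
enough. It suffices that $\eta=o(2^{-\ell})$.

\begin{proposition}\label{prop:relaxed}
Suppose $\eta+\delta<2^{-(\ell+1)}$, and put
$\rho=e^\eps\eta/(2^{-(\ell+1)}-\eta-\delta)$. Suppose that for each
$M\in\mathcal M_\ell$, the probability that $A^M(\{s\},\lambda)$ credits $s$ is
within $\alpha$ of the infimum of the corresponding probability over all
$(\eps,\delta)$-CCA $\eta$-augmentations of $G^M$. Then $A^U(\{s\},\lambda)$
makes at least $(1-2\alpha-\rho)2^\ell$ queries in expectation.
\end{proposition}

\begin{proof}
For $U$, never giving credit is still allowed, so $c(U)\le\alpha$. In any
$(\eps,\delta)$-CCA $\eta$-augmentation of $G^{M_z}$, at the prompt $\lambda$,
the text $z0\bot$ has $a\le\eta$ and $b\ge2^{-(\ell+1)}-\eta$. Then \eqref{eq:R}
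gives $R\le\rho$, and so $c(M_z)\ge1-\rho-\alpha$. Now apply \eqref{eq:sum}.
\end{proof}

For fixed $\eps$, any $\delta\le2^{-(\ell+2)}$ and $\eta=o(2^{-\ell})$, the
bound is $(1-2\alpha-o(1))2^\ell$.

\end{document}
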